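# The Class-Constrained Multiple Knapsack Problem with Few Additional Compartments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *class-constrained multiple knapsack problem* (*CMKP*), unit items of several types are packed into $N$ knapsacks, each with its own volume and number of compartments, so as to maximize the number of packed items. Shachnai and Tamir showed that the optimum can be matched in polynomial time if every knapsack receives one more compartment. We determine what can be achieved with only $t$ additional compartments, where $t\ge2$ is part of the input. We give a deterministic polynomial time algorithm that adds one compartment to at most $t$ knapsacks of its choice and packs a $1-O((\log t)/t)$ fraction of the optimum, however large $N$ is. This is nearly best possible: for some constant $c$, it is NP-hard to guarantee a fraction $1-1/(t\,2^{c\sqrt{\log t}})$, even for identical knapsacks. To match the optimum exactly, $N-1$ additional compartments suffice, while doing so with $N-2$ is NP-hard when sizes are written in binary. Finally, under the Exponential Time Hypothesis, for any fixed $0<\delta<1$, a $(1-\varepsilon)$-approximation with $(1/\varepsilon)^{1-\delta}$ additional compartments requires essentially the same exponential dependence on $1/\varepsilon$ as one with none.

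**Key Words.** Knapsack, Class constraints, Dual approximation, Resource augmentation, Hardness of approximation, Data placement.

## 1. Introduction

### 1.1. Problem Statement

An instance $I$ of the CMKP [17] has $M$ sets of items $U_1,\dots,U_M$ and $N$ knapsacks $K_1,\dots,K_N$. The set $U_i$ consists of $u_i$ items of unit size and unit value. The knapsack $K_j$ has volume $V_j$ and $C_j$ compartments, and a compartment can hold items of one set only. All these numbers are positive integers, written in binary. We put $n=M+N$ and $V=\sum_jV_j$, and denote the length of the input by $|I|$. No relation between $V$ and $\sum_i u_i$ is assumed.

A *placement* is a nonnegative integer matrix $Q$ with $\sum_jQ_{i,j}\le u_i$ for all $i$ and $\sum_iQ_{i,j}\le V_j$ for all $j$. Its *utilization* is the sum of its entries. The knapsack $K_j$ uses one compartment for each positive entry of column $j$, and any compartments beyond $C_j$ are *additional*. A placement is *legal* if it uses no additional compartments. The largest utilization of a legal placement is denoted by $U_{\rm opt}$.

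A placement is *$t$-augmented* if at most $t$ knapsacks use one additional compartment each, and the others use none. The main theorem of Shachnai and Tamir [17, Theorem 4.1] says that an $N$-augmented placement of utilization at least $U_{\rm opt}$ can be found in polynomial time. We ask how close to $U_{\rm opt}$ one can come in polynomial time when $t$ is much smaller than $N$.

### 1.2. Storage Management in Multimedia Systems

In a multimedia-on-demand (MOD) system, the knapsacks are disks and $U_i$ is the set of requests for file $i$. Disk $j$ can store $C_j$ files and serve $V_j$ requests. The theorem of [17] calls for a spare storage unit on every disk. If the disks hold few files each, this is a constant fraction of all the storage in the system. We show that, when a small loss is acceptable, the number of spare units need not grow with the system.

### 1.3. Related Work

Shachnai and Tamir [17] proved their theorem with a moving-window algorithm. They deduced that a legal placement with loss at most $\sum_jV_j/(C_j+1)$ can be found efficiently, and asked about approximation schemes. Beaumont et al. [1] obtained the analogous augmentation result for servers of bounded degree, again by raising every degree bound by one. We know of no earlier work on the tradeoff between the number of augmented knapsacks and the loss.

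Golubchik et al. [9] analyzed the moving window for identical knapsacks and for knapsacks with a common ratio $V_j/C_j$, and gave a polynomial time approximation scheme in that setting. A scheme for a constant number of types appears in [18], and files of unequal sizes are studied in [15]. These schemes are not fully polynomial. For multiple knapsack without class constraints, Jansen [12] gave a scheme whose dependence on $\varepsilon$ is $2^{O(\varepsilon^{-1}\log^4(1/\varepsilon))}$.

Schemes for related bin packing and makespan problems are given in [7], [13] and [14]. From this line of work, in particular [14], we take the idea of describing both the cutting of the sets and the filling of the knapsacks by configurations. Treating knapsacks with many compartments by the moving window goes back to [9] and [17]. Our invariant for the window resembles the one used in preemptive scheduling on uniform machines [10].

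Our lower bound follows the approach of Chen, Jansen and Zhang [4] and Chen, Tao and Verschae [5] for load balancing. They encode satisfiability by numbers of nearly linear magnitude, and [5] does so with a gap, using progression-free sets. We give a separate construction for the CMKP. It uses Behrend's sum-of-squares idea [2], permutation routing [3] and Dinur's short PCPs [6].

### 1.4. Our Results

All algorithms are deterministic and allow arbitrary volumes and numbers of compartments.

- For every $t\ge2$, a $t$-augmented placement of utilization $(1-O((\log t)/t))U_{\rm opt}$ can be found in time polynomial in $|I|$, with a polynomial that does not depend on $t$ (Theorem 4.1). Thus $O(\varepsilon^{-1}\log(1/\varepsilon))$ additional compartments give a fully polynomial scheme. The algorithm chooses the knapsacks that receive them.
- When $t$ is part of the input, it is NP-hard to reduce the relative loss to $1/(t\,2^{c\sqrt{\log t}})$, for some constant $c$. This holds for identical knapsacks, even if the $t$ compartments may be distributed arbitrarily (Corollary 5.4). Hence, unless P = NP, the best relative loss is $t^{-1\pm o(1)}$.
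- There is no loss when $t\ge N-1$. For binary sizes, avoiding all loss with $N-2$ additional compartments is NP-hard, for every $N\ge2$ (Theorems 3.1 and 3.2).
- As a step in the proof of Theorem 4.1, we find a legal $(1-\varepsilon)$-approximate placement in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}{\rm poly}(|I|)$. Under the Exponential Time Hypothesis (ETH), the exponent cannot be lowered to $O((1/\varepsilon)^{1-\delta})$ for any fixed $0<\delta<1$, even with $(1/\varepsilon)^{1-\delta}$ additional compartments (Corollary 5.4).

Section 2 collects our tools, and Section 3 treats placements without loss. The main algorithm is given in Section 4 and the lower bound in Section 5. Section 6 returns to MOD systems, and Section 7 lists some open problems.

## 2. Preliminaries

Logarithms are to base 2, and $x^+=\max(x,0)$. The *load* of a set or knapsack in a placement is the sum of its row or column.

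### 2.1. Rounding

LEMMA 2.1.

(i) *A placement with rational entries can be converted in polynomial time into an integral one, without lowering the utilization or creating new positive entries.*

(ii) *Some optimal legal placement has fewer than $n$ positive entries.*

(iii) *If $K_j$ uses at most $C_j+e$ compartments, then keeping only its $C_j$ fullest compartments loses at most a fraction $e/(C_j+e)$ of its load.*

PROOF. View the positive entries as edges of a bipartite graph between sets and knapsacks. For (i), compute an integral maximum flow in this graph, with vertex capacities $u_i$ and $V_j$. For (ii), as long as there is a cycle, alternately increase and decrease its entries by the same amount until one vanishes. The loads do not change, and we end with a forest. Part (iii) follows by averaging. □

By (i), our algorithms may place fractional quantities. We also use the Shapley–Folkman lemma (see [19]) in its algorithmic form.

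LEMMA 2.2. *Let $X_1,\dots,X_m\subseteq\mathbb Z^D$, and let each $x^i$ be given as an explicit convex combination of points of $X_i$. In polynomial time we can find $y^i\in{\rm conv}(X_i)$ such that $\sum_iy^i=\sum_ix^i$, and $y^i\in X_i$ for all but at most $D$ indices.*

PROOF. The coefficients of the combinations form a nonnegative solution of $m+D$ linear equations. A basic solution has at most $m+D$ positive coefficients, and at least one for each $i$. □

### 2.2. The Moving Window

Let $S$ be a finite set of positive *sizes*. A vector $a\in\mathbb Q_{\ge0}^S$ describes a collection of *parts*, with $a_s$ parts of size $s$; the multiplicities may be fractional. Put ${\rm vol}(a)=\sum_s s\,a_s$ and $|a|=\sum_sa_s$. We say that $a$ *fits* a piece of material of size $r$ if ${\rm vol}(a)\le r$ and $a_s=0$ for all $s>r$.

The next lemma applies the moving window of [17] to fractional data. For us, its key feature is that the number of additional compartments is bounded by the number of *pieces*.

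LEMMA 2.3. *Suppose we are given $m$ pieces, where piece $i$ has size $r_i$ and a vector $a^i$ that fits it. Suppose we are also given one or more requests, where request $j$ has an integer $c_j\ge0$ and a vector $b^j$ with $|b^j|\le c_j$. Assume that $\sum_jb^j\le\sum_ia^i$.*

*Then in polynomial time we can give each request $j$ the amount $\ell_j={\rm vol}(b^j)$, drawn from at most $c_j+1$ pieces, without overdrawing any piece. The number of requests that draw on $c_j+1$ pieces is at most $m$, and is smaller than the number of requests.*

PROOF. Sort the pieces so that $r_1\ge r_2\ge\cdots$, extend the list by zeros, and let $T(x)=r_1+\dots+r_x$. For a set $A$ of requests, write $\ell(A)$ and $c(A)$ for the corresponding sums. We maintain the invariant

$$\ell(A)\le T(c(A))\qquad\text{for every set }A\text{ of unserved requests.}\tag{1}$$

To see that (1) holds initially, let $x=c(A)$ and $\rho=r_{x+1}$. For $0<s\le r_i$ we have $(s-\rho)^+\le(s/r_i)(r_i-\rho)^+$. Therefore

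$$\ell(A)\le\rho x+\sum_s(s-\rho)^+\sum_{j\in A}b^j_s\le\rho x+\sum_i\sum_s(s-\rho)^+a^i_s\le\rho x+\sum_i(r_i-\rho)^+=T(x).$$

Now take any unserved request, with amount $\ell$ and bound $c$. If $\ell=0$ there is nothing to do, so assume $\ell>0$ and hence $c\ge1$. The window sums $W_e=r_e+\dots+r_{e+c-1}$ satisfy $W_1\ge\ell$, by (1), and $W_{m+1}=0$. Choose $e$ with $W_e\ge\ell>W_{e+1}$. Give the request all of the pieces $e+1,\dots,e+c$, and the amount $\ell-W_{e+1}$ from piece $e$.

Since $\ell-W_{e+1}\le r_e-r_{e+c}$, the remainder of piece $e$ is at least $r_{e+c}$. The list thus stays sorted when the exhausted pieces are deleted. Its new prefix sums are $T(x)$ for $x<e$, and $T(x+c)-\ell$ for $x\ge e$. If $c(A)<e$, the new inequality for $A$ is the old one. Otherwise, it is the old inequality for $A$ together with the request just served. Hence (1) is preserved.

A request that draws on $c+1$ pieces exhausts at least one nonempty piece, so there are at most $m$ such requests. By (1), the last request can be served directly from the $c$ largest pieces. □

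## 3. Matching the Optimal Utilization

We first show that, if no loss is allowed, exactly one of the $N$ compartments of [17] can be saved.

THEOREM 3.1. *An $(N-1)$-augmented placement, whose utilization $B$ satisfies $U_{\rm opt}\le B\le2U_{\rm opt}$, can be found in polynomial time.*

PROOF. Maximize the utilization over fractional placements that satisfy $\sum_iQ_{i,j}/u_i\le C_j$ for all $j$. Every legal placement is feasible for this linear program. Given an optimal solution $Q$, apply Lemma 2.3 with $S=\{u_1,\dots,u_M\}$. The pieces are the sets, $a^i$ is the unit vector of the size $u_i$, and

$$c_j=C_j,\qquad b^j_s=\sum_{i:\,u_i=s}Q_{i,j}/u_i .$$

With Lemma 2.1(i), this gives an $(N-1)$-augmented placement of utilization $B\ge U_{\rm opt}$. Lemma 2.1(iii) gives $U_{\rm opt}\ge B/2$. □

THEOREM 3.2. *For every $N\ge2$, it is NP-hard to find a placement of utilization at least $U_{\rm opt}$ that uses at most $N-2$ additional compartments in total.*

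PROOF. The partition problem [8] remains NP-complete for positive integers $x_1,\dots,x_{2c}$ of total $2X$, such that every subset of sum $X$ has exactly $c$ members. Indeed, given $c$ numbers of even sum, append $c$ zeros, and add to all $2c$ numbers a constant that exceeds their sum.

Let $Z=2X+1$. For each $1\le j<N$, create sets of sizes $x_1Z^j,\dots,x_{2c}Z^j$ and a knapsack with volume $XZ^j$ and $c$ compartments. Let $K_N$ have volume $\sum_{j<N}XZ^j$ and $(N-1)c$ compartments. Then $\sum_iu_i=V$ and $\sum_jC_j=M$. If a partition exists, then $U_{\rm opt}=V$.

Conversely, consider a placement of utilization $V$ with at most $N-2$ additional compartments. Its graph has $M+N$ vertices and at most $M+N-2$ edges, so some component avoids $K_N$. This component contains a knapsack $K_j$ with $j<N$, and its sets exactly fill its knapsacks. Comparing the $j$th digits in base $Z$ yields a subset of the $x_i$ of sum $X$. □

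## 4. Approximation Algorithm with Few Additional Compartments

THEOREM 4.1. *There is a constant $c_0$ for which the following holds. Given an instance $I$ of the CMKP and an integer $t\ge2$, we can find in time polynomial in $|I|$ a $t$-augmented placement of utilization at least*

$$\Bigl(1-\frac{c_0\log t}{t}\Bigr)U_{\rm opt}.$$

*If $t\ge N-1$, the utilization is at least $U_{\rm opt}$.*

We derive this from a statement in terms of the accuracy.

THEOREM 4.2. *For every integer $k\ge16$, utilization at least $(1-15/k)U_{\rm opt}$ can be obtained*

(a) *by an $O(k\log k)$-augmented placement, in time ${\rm poly}(|I|,k)$;*

(b) *by a legal placement, in time $2^{O(k\log^2k)}{\rm poly}(|I|)$.*

The algorithm solves a linear program that cuts the sets into parts of standard sizes and assigns the parts to knapsacks. It then rounds the solution, so that the unresolved needs of all knapsacks with few compartments can be met from a small pool of pieces. Many knapsacks may draw on this pool. By Lemma 2.3, however, the number that need an additional compartment is at most the number of pieces in it.

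### 4.1. Plans

Let $\varepsilon=1/k$, and compute $B$ by Theorem 3.1. Rescale all set sizes and volumes, and with them $B$ and $U_{\rm opt}$, so that $B=kn$. At the end we return to the original units and apply Lemma 2.1(i).

Let $S$ consist of the numbers $\lceil(1+\varepsilon)^e\rceil$, $e=0,1,\dots$, that are at most $B$. For every integer $1\le z\le B$ there is a size $s\in S$ with $s\le z<(1+\varepsilon)s$: take the largest $e$ with $(1+\varepsilon)^e\le z$. Put

$$\lambda=\max(k,|S|)=O(k\log(kn)).$$

A size is *big* if it exceeds $B/\lambda^5$, and *small* otherwise. The number $d$ of big sizes satisfies

$$d\le1+\log_{1+\varepsilon}(2\lambda^5)=O(k\log\lambda).\tag{2}$$

A vector is *big* if it vanishes on the small sizes. The *big portion* of a vector is obtained by setting its small coordinates to zero, and the *small portion* is what remains.

A knapsack is *narrow* if $C_j\le k$, and *wide* otherwise. We refer to the sets and the narrow knapsacks together as *bins*, with *capacities* $u_i$ and $V_j$. The sets form one *group*. For each $C\le k$, the knapsacks with $C$ compartments form another. Sort each group by nonincreasing capacity. A bin is *heavy* if it is among the first $\lambda^2$ of its group and its capacity exceeds $B/\lambda^2$. The other bins are *light*.

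From now on, the capacities of heavy bins are truncated at $B$, and those of light bins at $B/\lambda^2$.

DEFINITION 4.1. A vector *fits* a set if it fits a piece whose size is the capacity of the set. A vector $b$ *fits* $K_j$ if ${\rm vol}(b)\le V_j$ and $|b|\le C_j$. A *pattern* is an integral vector that fits.

A *plan* assigns a fitting vector $a^i$ to each set and a fitting vector $b^j$ to each knapsack. Its *supply* is $p=\sum_ia^i$, its *demand* is $q=\sum_jb^j$, and its *value* is $\sum_ss\min(p_s,q_s)$.

Decreasing entries of a plan gives another plan, and lowers the value by at most the volume removed.

LEMMA 4.3. *There is a plan of value at least $U_{\rm opt}-3\varepsilon B$ in which all vectors are patterns, the vectors of the heavy knapsacks are big, $p=q$, and ${\rm vol}(p)\le B$.*

PROOF. Take an optimal legal placement with fewer than $n$ positive entries. Within each group, permute the rows or columns so that the loads are ordered as the original capacities are. The result is legal, because the $r$th largest load is at most the $r$th largest capacity, and the knapsacks of a group have equally many compartments. A bin that is not among the first $\lambda^2$ of its group now has load at most $U_{\rm opt}/\lambda^2\le B/\lambda^2$. Hence the placement respects the truncated capacities.

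Round each entry down to an integer, losing less than $n=\varepsilon B$. Round each remaining positive entry down to a size in $S$, losing at most $\varepsilon B$. Finally, delete the entries of small size in the heavy knapsacks. There are at most $k\lambda^2$ such knapsacks, each with at most $k$ entries, so this loses at most $k^2\lambda^2B/\lambda^5\le\varepsilon B$.

Let $a^i_s$ and $b^j_s$ count the entries equal to $s$ in row $i$ and column $j$, respectively. These vectors form the required plan. □

The heavy sets can exchange small parts freely, in the following sense.

CLAIM 4.4. *Suppose that the big portions of the heavy sets in a plan are replaced by other fitting big vectors with the same sum. Then their small portions can be redistributed so that all vectors fit and the supply is unchanged.*

PROOF. Let $\sigma$ be the sum of the small portions of the heavy sets. Let $f_i$ be the capacity of the heavy set $i$ minus the volume of its new big portion, and let $f=\sum_if_i$. The total volume of the big portions has not changed, so ${\rm vol}(\sigma)\le f$. Give set $i$ the small portion $(f_i/f)\sigma$, or zero if $f=0$. The resulting vector fits, since every small size is below the capacity of a heavy set. □

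### 4.2. The Linear Program and Its Rounding

For each heavy bin $\beta$ we specify a family $\Gamma_\beta$ of big patterns. In the *free* case, $\Gamma_\beta$ contains all big patterns of $\beta$. In the *fixed* case, each $\Gamma_\beta$ consists of one given pattern. The program ${\rm LP}(\Gamma)$ maximizes the value over all plans that satisfy the following conditions:

- The vector of each light bin is a convex combination of its patterns.
- The big portion of each heavy bin $\beta$ lies in ${\rm conv}(\Gamma_\beta)$.
- The vector of each heavy knapsack is big.

This is a linear program of size ${\rm poly}(|I|,k)$. Indeed, consider the acyclic graph with nodes $(v,c)$, $0\le c\le v\le B$, and arcs from $(v,c)$ to $(v+s,c+1)$ labeled by $s\in S$. The patterns of a bin are the label counts of the paths from $(0,0)$ to nodes that respect the limits of the bin. Their convex hull is therefore a linear image of a unit flow polytope. For big patterns we keep only the arcs with big labels. The minima in the objective are expressed by auxiliary variables. After solving the program, we obtain explicit convex combinations by decomposing the flows into paths.

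LEMMA 4.5. *A solution of ${\rm LP}(\Gamma)$ can be converted in polynomial time, at a loss of at most $3\varepsilon B$ in value, into a plan with $q\le p$ in which*

(i) *at most $d$ sets have nonintegral vectors;*

(ii) *the vectors of the narrow knapsacks have at most $4d$ nonintegral entries in total.*

*In the fixed case, all sets and narrow knapsacks have integral vectors.*

PROOF. We proceed in four steps.

*Step 1: Light bins.* Apply Lemma 2.2 to the light sets, with $D=|S|\le\lambda$, and replace the at most $\lambda$ exceptional vectors by zero. Do the same for the light knapsacks. All light bins now have patterns, and the loss is at most $2\lambda\cdot B/\lambda^2\le2\varepsilon B$.

*Step 2: Heavy sets.* Apply Lemma 2.2 to their big portions, with $D=d$, and then apply Claim 4.4. At most $d$ big portions are now nonintegral, and none is in the fixed case. Round all small coordinates of the heavy sets down to integers. There are at most $\lambda^2$ heavy sets and $\lambda$ small sizes, so the loss is at most $\lambda^3\cdot B/\lambda^5\le\varepsilon B$. This gives (i). Note that $p_s$ can now be nonintegral only for big $s$, and only in the free case.

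*Step 3: Heavy knapsacks.* In the fixed case their vectors are already integral. In the free case, apply Lemma 2.2 with $D=d$, and let $F$ be the set of at most $d$ exceptional knapsacks.

For $j\in F$ and big $s$, write $b^j_s=\lfloor b^j_s\rfloor+\phi_{j,s}$. Consider the polytope of all matrices with entries in $[0,1]$ that agree with $\phi$ on the quantities

$$\sum_s\phi_{j,s}\ \ (j\in F),\qquad\sum_ss\,\phi_{j,s}\ \ (j\in F),\qquad\sum_{j\in F}\phi_{j,s}\ \ (s\text{ big}).$$

These are at most $3d$ equations, so a vertex has at most $3d$ nonintegral entries. Replace $\phi$ by a vertex. The vectors still fit, and the demand is unchanged.

*Step 4: Excess demand.* For each $s$ with $q_s>p_s$, decrease the entries $b^j_s$ until $q_s=p_s$, bringing each entry to zero before touching the next. Take first the entries of wide knapsacks, then the nonintegral entries of narrow knapsacks, and then their integral entries. The value does not change.

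An integral entry of a narrow knapsack becomes nonintegral only if it is the last one touched and $p_s$ is not an integer. This creates at most $d$ new nonintegral entries, and none in the fixed case. Hence (ii) holds. □

### 4.3. From a Plan to a Placement

LEMMA 4.6. *Consider a plan of value $Z$ with $q\le p$. Suppose that $e$ sets have nonintegral vectors, and that the narrow knapsacks have $f$ nonintegral entries. Then we can find in polynomial time an $(e+f)$-augmented placement of utilization at least $(1-3\varepsilon)Z$.*

PROOF. Cut every set that has an integral vector into the parts prescribed by that vector. There are at most $B=kn$ parts per set. For each size $s$, hand out the parts of this size in the following order, for as long as they last:

1. Each narrow knapsack $K_j$ receives up to $\lfloor b^j_s\rfloor$ parts.
2. For each nonintegral entry $b^j_s$ of a narrow knapsack, one part goes to the *pool*.
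3. The remaining parts go to the *reserve*.

Add the $e$ uncut sets to the pool, each as one piece carrying its vector $a^i$. The pool then has at most $e+f$ pieces. A part of size $s$ carries the unit vector of $s$. Let $P$ and $R$ be the sums of the vectors in the pool and in the reserve.

For a narrow knapsack $K_j$, let $\hat b^j$ be $b^j$ minus the vector of the parts it has received. Since $q\le p$,

$$\sum_{j\text{ narrow}}\hat b^j+\sum_{j\text{ wide}}b^j\le P+R.\tag{3}$$

We also have

$$\sum_{j\text{ narrow}}\hat b^j\le P.\tag{4}$$

If $R_s=0$, coordinate $s$ of (4) follows from (3). If $R_s>0$, the first two rounds were completed for the size $s$. Each $\hat b^j_s$ is then less than one, and the pool holds a separate part for each positive $\hat b^j_s$.

By (3) and (4), we can split the vector of each wide knapsack into nonnegative vectors, $b^j=\hat b^j+\check b^j$, so that

$$\sum_{\text{all }j}\hat b^j\le P,\qquad\sum_{j\text{ wide}}\check b^j\le R.$$

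To do so, charge as much of the wide demand as possible to $R$ in each coordinate.

Apply Lemma 2.3 to the pool and the requests $\hat b^j$. For a narrow knapsack, let $c_j$ be $C_j$ minus the number of parts it has received. For a wide knapsack, let $c_j=\lceil|\hat b^j|\rceil$. If there are wide knapsacks, apply the lemma again to the reserve and the requests $\check b^j$, with the bounds $\lceil|\check b^j|\rceil$.

Every knapsack now has load exactly ${\rm vol}(b^j)\le V_j$, and these loads add up to $Z$. A narrow knapsack uses at most $C_j+1$ compartments. Because the pool has at most $e+f$ pieces, at most $e+f$ narrow knapsacks use that many. A wide knapsack uses at most

$$\lceil|\hat b^j|\rceil+\lceil|\check b^j|\rceil+2\le C_j+3$$

compartments. Keep only its $C_j$ fullest ones. By Lemma 2.1(iii), this loses at most a fraction $3/(C_j+3)\le3\varepsilon$ of its load. □

### 4.4. The Algorithm

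PROOF OF THEOREM 4.2. Suppose that ${\rm LP}(\Gamma)$ has value at least $U_{\rm opt}-3\varepsilon B$. Since $B\le2U_{\rm opt}$, Lemmas 4.5 and 4.6 give a placement of utilization at least

$$(1-3\varepsilon)(U_{\rm opt}-6\varepsilon B)\ge(1-15\varepsilon)U_{\rm opt}.$$

This placement is $5d$-augmented in the free case, and legal in the fixed case. We obtain such a program by one of two procedures.

*The free procedure.* Use the free program. By Lemma 4.3 its value is large enough. The running time is ${\rm poly}(|I|,k)$.

*The enumeration procedure.* Let $\mathcal Z$ be the set of integral big vectors of volume at most $B$. Each coordinate of such a vector is less than $\lambda^5$, so $|\mathcal Z|\le\lambda^{5d}$.

We find all members of $\mathcal Z$ that are sums of one big pattern for each heavy set, and store one representation of each. This is done by dynamic programming, adding the heavy sets one at a time, with at most $|\mathcal Z|^2$ transitions per set. We do the same for the heavy knapsacks. Each pair of stored representations, one for the sets and one for the knapsacks, defines a fixed program. We solve all of these programs and use the best.

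Consider the plan of Lemma 4.3. The sum of the big portions of its heavy sets has a stored representation, and so does the sum of the vectors of its heavy knapsacks. Substitute these representations into the plan and apply Claim 4.4. The supply and the demand are unchanged, so one of the fixed programs has value at least $U_{\rm opt}-3\varepsilon B$. By (2), the running time is

$$\lambda^{O(d)}\,{\rm poly}(|I|,k)=2^{O(k\log^2\lambda)}\,{\rm poly}(|I|,k).$$

It remains to remove the dependence of $\lambda$ on $n$. We distinguish two cases.

1. If $\log n\le k^2$, then $\lambda=O(k^3)$ and $d=O(k\log k)$. The free procedure gives (a), and the enumeration procedure gives (b).
2. If $\log n>k^2$, then $k\log^2\lambda=O(\sqrt{\log n}\,(\log\log n)^2)=O(\log n)$. The enumeration procedure then runs in time ${\rm poly}(|I|)$ and gives both (a) and (b). □

PROOF OF THEOREM 4.1. If $t\ge N-1$, use Theorem 3.1. Otherwise, let $c_1\ge1$ be a constant such that the placement of Theorem 4.2(a) is $c_1k\log k$-augmented, and put $k=\lfloor t/(c_1\log t)\rfloor$.

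If $k\ge16$, then $c_1k\log k\le t$ and $15/k\le30c_1(\log t)/t$. Moreover $k<N$, so the running time is polynomial in $|I|$. The theorem follows with $c_0=30c_1$. If $k<16$, the asserted bound is negative for this $c_0$, and the empty placement suffices. □

By Lemma 2.1(iii), emptying the least loaded compartment of each augmented knapsack gives the next corollary. The corresponding bound in [17] sums over all $N$ knapsacks.

COROLLARY 4.7. *For every $t\ge2$, we can find in time polynomial in $|I|$ a legal placement of utilization at least*

$$\Bigl(1-\frac{c_0\log t}{t}\Bigr)U_{\rm opt}-\max_{|J|\le t}\ \sum_{j\in J}\frac{V_j}{C_j+1}.$$

## 5. Hardness of Approximation

We use Dinur's PCP theorem with quasilinear length [6], combined with the linear-size reduction to bounded occurrence of Papadimitriou and Yannakakis [16]. Together they give the following statement.

*There are constants $\gamma>0$ and $D$, and a polynomial time reduction that maps a 3-CNF formula $\varphi$ with $n_0$ clauses to a formula $\psi$ with $m=O(n_0\,{\rm polylog}\,n_0)$ clauses. Each clause of $\psi$ has at most three literals, and each variable occurs at most $D$ times. If $\varphi$ is satisfiable, so is $\psi$. Otherwise, every assignment violates at least $\gamma m$ clauses of $\psi$.*

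By taking disjoint copies of $\psi$, we may assume that $m$ exceeds any given constant. We also use the fact that, under the ETH, satisfiability of $\varphi$ cannot be decided in time $2^{o(n_0)}$ [11].

THEOREM 5.1. *There is a constant $c$ and a polynomial time reduction that maps $\varphi$ to an integer $t=\Theta(m)$ and an instance of the CMKP with the following properties. The knapsacks are identical, each has a constant number of compartments, and $V\le t^2\,2^{c\sqrt{\log t}}$. Moreover:*

(i) *If $\varphi$ is satisfiable, then $U_{\rm opt}=V$.*

(ii) *Otherwise, every placement with at most $t$ additional compartments in total has utilization less than $V-t$.*

PROOF. We turn $\psi$ into a graph orientation problem, draw the graph in a grid, and use the drawing to encode its edges by small numbers.

*The orientation problem.* Call the variables, the clauses and the literal occurrences of $\psi$ *elements*. We define two kinds of *blocks* of elements.

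- For each variable and truth value, a block contains the variable and those of its occurrences that this value makes false.
- For each clause and each nonempty set of its occurrences, a block contains the clause and these occurrences.

The graph $G$ has two nodes $x,x'$ for each element $x$, and two nodes $\beta,\beta'$ for each block $\beta$. Whenever $x\in\beta$, it has edges $\beta x$ and $\beta'x'$ of weight 1. For each block it has an edge $\beta\beta'$ of weight $|\beta|$. The *targets* of the nodes are

$$\tau(\beta)=\tau(\beta')=|\beta|,\qquad\tau(x)=1,\qquad\tau(x')=\deg(x')-1.$$

Both the weights and the targets sum to $3\sum_\beta|\beta|$. The graph has $O(m)$ nodes, none of them isolated. All degrees, weights and targets are at most a constant $h\ge2$. An orientation *satisfies* a node if the total weight of the edges entering it equals its target.

CLAIM 5.2. *If $\psi$ is satisfiable, some orientation satisfies every node. If an orientation satisfies all but $f$ nodes, some assignment violates only $O(f)$ clauses.*

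PROOF. Given a satisfying assignment, choose for each variable the block of its value, and for each clause the block of its true occurrences. Every element lies in exactly one chosen block. For a chosen block, direct $\beta\beta'$ into $\beta$, the unit edges at $\beta$ out of $\beta$, and the unit edges at $\beta'$ into $\beta'$. For the other blocks use the opposite directions. Every node is then satisfied.

Conversely, given an orientation, choose the blocks $\beta$ for which $\beta\beta'$ enters $\beta$. If the node $\beta$ is satisfied, its unit edges all leave it when it is chosen, and all enter it otherwise. Hence an element $x$ lies in exactly one chosen block whenever $x$ and its neighbors are satisfied. This holds for all but $O(f)$ elements.

Give each variable the value of its chosen block if that block is unique, and any value otherwise. Suppose that a clause, its occurrences and its variables each lie in exactly one chosen block. The chosen block of the clause contains an occurrence. This occurrence is not in the chosen block of its variable, so it is true. Thus all but $O(f)$ clauses are satisfied. □

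*The drawing.* Let $r=\lceil\sqrt{\log m}\rceil$, and let $q$ be the least integer such that $q^r$ is at least the number of nodes. Then $q=2^{O(r)}$ and $q^r\le m\,2^{O(r)}$. Place the nodes at distinct points of $[q]^r$, where $[q]=\{1,\dots,q\}$.

We recall the routing argument of [3]. Every permutation $\pi$ of $[q]^r$ is a product of $2r-1$ permutations that alter, in turn, only the coordinates $r,r-1,\dots,1,\dots,r-1,r$. For $r=1$ this is clear. For $r>1$, form a bipartite multigraph on two copies of $[q]^{r-1}$, with an edge from the first $r-1$ coordinates of each point $z$ to those of $\pi(z)$. This multigraph is $q$-regular, so it splits into $q$ perfect matchings. Change the last coordinate of $z$ to the index of its matching, apply induction within each of the $q$ slices, and then correct the last coordinate. The construction takes time polynomial in $q^r$.

Partition the edges of $G$ into at most $2h$ matchings. For each matching, factor the permutation that swaps the ends of its edges. Follow one end of each edge through the factors, replacing every move by unit steps. This gives a walk $z_0,\dots,z_L$ between the two ends. For a given matching and factor, a point is visited only by the at most $q$ walks that move along its line. Hence each point occurs $O(rq)$ times in all the walks together.

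Replace each edge by a path of $L+1$ edges of the same weight, *located* at $z_0,\dots,z_L$. The target of each of the $L$ inner nodes is this weight, so the weights and the targets still have equal sums. The *home* of an inner node is the location of the edge preceding it. The home of an original node is its own point.

Attach *stubs* to each node, located at its home, until it has exactly $h$ edges and stubs. We call edges and stubs *links*. The resulting graph $G'$ has the following properties:

- Each point holds $O(rq)$ links, so the number of nodes is $N\le m\,2^{O(r)}$.
- All links of a node are located at its home, except for at most one, which is at distance 1.

*The codes.* Number the links at each point. The *color* of a link is a positive integer that records this number and the residues modulo 3 of the coordinates of its location. The colors can be taken to be at most $3^r\cdot O(rq)=2^{O(r)}$. Distinct links within distance 1 of a common point have distinct colors. The *code* of a link with location $z$ and color $\chi$ is the vector

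$$(1,\ z,\ \|z\|^2,\ \chi,\ \chi^2,\dots,\chi^h)\in\mathbb Z^{r+h+2}.$$

CLAIM 5.3. *If a multiset of links has the same sum of codes as the links of a node $v$, then it consists of exactly the links of $v$.*

PROOF. By the first coordinate, the multiset has $h$ members. Let $y$ be the home of $v$. The sum of the codes determines $\sum\|z-y\|^2$, which is at most 1 for the links of $v$. Hence every member lies within distance 1 of $y$. By Newton's identities, the first $h$ power sums determine the multiset of the $h$ colors. Within distance 1 of $y$, a color determines its link. □

*The instance.* Append a *weight coordinate* to the codes. Each edge of $G'$ of weight $w$ yields two sets: a *plain* set with weight coordinate 0, and a *marked* set with weight coordinate $w$. Each stub yields one plain set.

The size of a set is its vector, read as a mixed-radix integer. The radix of the weight coordinate is $h^2+1$. Every other radix is one more than $h$ times the largest entry in that position. Adding at most $h$ sizes therefore causes no carries. The product $R$ of the radices satisfies

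$$R\le(hq+1)^r\,2^{O(r)}\le m\,2^{O(r)}.$$

For each node $v$ of $G'$, let $\sigma_v<R$ be the number whose digits are the sum of the codes of the links of $v$, followed by $\tau(v)$. Put $W=(h+2)R$, and create for $v$ one more set, its *tag*, of size $W-\sigma_v$.

There are $N$ knapsacks, each with volume $W$ and $h+1$ compartments. The number of sets is $M=(h+1)N$. Since the weights and the targets have equal sums, the total size of the sets is $V=NW\le m^2\,2^{O(r)}$. Let $t=\lfloor\gamma'm\rfloor$, where $\gamma'>0$ is a small constant chosen below. The stated bound on $V$ follows.

*Proof of* (i). Take an orientation that satisfies every node of $G$, and direct each path of $G'$ accordingly. Assign one knapsack to each node $v$. Put in it the tag of $v$, the marked sets of the edges entering $v$, and the plain sets of its other links. This placement is legal and fills every knapsack.

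*Proof of* (ii). Consider a placement of utilization at least $V-t$ with at most $t$ additional compartments. At most $t$ knapsacks are not full, at most $t$ use additional compartments, and at most $t$ sets are not packed completely.

There are at most $M+t$ positive entries, and at least $M-t$ sets have one. Let $g_i$ be the number of knapsacks that hold items of $U_i$. Then $\sum_i(g_i-1)^+\le2t$, so the sets with $g_i\ge2$ meet at most $4t$ knapsacks. Incompletely packed sets with $g_i=1$ meet at most $t$ more. Hence all but $7t$ knapsacks are full and consist of at most $h+1$ entire sets.

Such a knapsack contains exactly one tag, because two tags exceed $W$, while $h+1$ other sets fall short of $W$. If this is the tag of $v$, we call $v$ *good*. The other sets in the knapsack number at most $h$ and sum to $\sigma_v$. By Claim 5.3, they comprise one set for each link of $v$, and the weights of the marked ones add up to $\tau(v)$. At most $7t$ nodes of $G'$ are not good.

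Call an edge $uv$ of $G$ *sound* if all nodes on its path, including $u$ and $v$, are good. At most $7ht$ edges are not sound. On the path of a sound edge, the two sets of each of the $L+1$ edges lie in the knapsacks of its two ends. Each of the $L$ inner nodes holds exactly one marked set. Hence exactly one of $u$ and $v$ holds a marked set of this path, and we direct $uv$ into that node. Direct the other edges arbitrarily.

Every node of $G$ whose edges are all sound is satisfied, so at most $14ht$ nodes are not. By Claim 5.2, some assignment violates only $O(t)$ clauses. For small enough $\gamma'$ this is fewer than $\gamma m$, and so $\varphi$ is satisfiable. □

COROLLARY 5.4. *The following statements hold even for identical knapsacks with a constant number of compartments.*

(a) *Unless P = NP, no polynomial time algorithm, given $I$ and $t$, always finds a placement with at most $t$ additional compartments and utilization at least*

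$$\Bigl(1-\frac1{t\,2^{c\sqrt{\log t}}}\Bigr)U_{\rm opt}.$$

(b) *Fix $0<\delta<1$. Consider an algorithm that, given $I$ and $\varepsilon$, finds a placement with at most $(1/\varepsilon)^{1-\delta}$ additional compartments and utilization at least $(1-\varepsilon)U_{\rm opt}$. It cannot run in time ${\rm poly}(|I|,1/\varepsilon)$ unless P = NP, or in time $2^{O((1/\varepsilon)^{1-\delta})}{\rm poly}(|I|)$ unless the ETH fails.*

PROOF. On the instances of Theorem 5.1, an algorithm as in (a) reaches utilization $V-t$ if and only if $\varphi$ is satisfiable.

For (b), take $\varepsilon=t/V$. Then $1/\varepsilon\le t^{1+o(1)}$, so $(1/\varepsilon)^{1-\delta}\le t^{1-\delta/2}$ for large $t$. Again, the algorithm reaches $V-t$ if and only if $\varphi$ is satisfiable. Since $t=O(n_0\,{\rm polylog}\,n_0)$, the two running times are ${\rm poly}(n_0)$ and $2^{o(n_0)}$, respectively. □

## 6. Application to MOD Systems

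Consider a system of arbitrary disks that stores files of equal size. Suppose that spare storage units can be attached to the disks once the demands are known. By Theorem 4.1, a stock of $O(\varepsilon^{-1}\log(1/\varepsilon))$ units is enough to compute, in polynomial time, an assignment that serves a $1-\varepsilon$ fraction of what the original system could serve at best. No disk receives more than one unit. The stock depends on neither the number of disks nor the number of files.

If the hardware cannot be changed, Corollary 4.7 applies. For example, take $N\ge2$ identical disks that hold $C$ files each, and let $t=\lceil\sqrt{NC\log(NC)}\rceil$. The loss is then $O\bigl(V\sqrt{\log(NC)/(NC)}\bigr)$. As a fraction of the load capacity $V$, it tends to zero as the total storage grows. In comparison, the bound $V/(C+1)$ of [17] improves only when the individual disks grow.

## 7. Discussion

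We have shown that, unless P = NP, the best relative loss attainable in polynomial time with $t$ additional compartments, for $t$ part of the input, is $t^{-1\pm o(1)}$. Several questions remain.

- The upper bound is $O((\log t)/t)$ and the lower bound is $1/(t\,2^{c\sqrt{\log t}})$. Is the correct order $1/t$?
- Our algorithm selects the augmented knapsacks after seeing the sets. What can be guaranteed when they must be selected in advance?
- Our rounding may discard small sets entirely, so it gives no guarantee for the fair placement problem of [17]. It also relies on all items having the same value. It would be interesting to find the corresponding tradeoffs for fairness and for types of different values.
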